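# Which Systems Make Bandit Control Hard? A Complete Classification for Scalar Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-stochastic control of a known linear system with bandit feedback, when the adversarial convex costs depend on one scalar output. For every such system without zeros on the unit circle, we determine the minimax regret up to logarithmic factors. It is either $\sqrt T$ or $T^{2/3}$, and an explicit condition on the location of the unstable zeros decides which. One unstable zero is always harmless. A double zero at $\lambda>1$ is harmless exactly when $\lambda>1+\sqrt2$, and a complex pair can be harmless only if its angle is a rational multiple of $\pi$. The main difficulty is to change policies without overshoot when future disturbances are unknown. We give an elimination procedure that yields either such a change of policy or an adversary that prevents it.

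## 1 Introduction

Gradu, Hallman and Hazan [9] and Cassel and Koren [5] showed that a linear dynamical system can be controlled with sublinear regret when only the value of each cost is observed. The central obstacle in [9] is memory. A bandit learner must keep changing its policy in order to explore, and each change affects later costs.

The resulting bounds treat all systems alike. We ask on which systems memory actually increases the regret. A cost that sees several signals can charge for movement directly: if $x_{t+1}=u_t$, then $|u_t-x_t|$ is a switching cost. We therefore consider the classical setting of a single performance output,
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t\in\mathbb R, \tag{1.1}$$
with adversarial disturbances $w_t$ and convex costs $c_t(y_t)$. With full information the regret is $\tilde O(\sqrt T)$ on every stabilizable system [1]. With bandit feedback there is a phase transition.

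### 1.1 Our Results

**Theorem 1.1 (Informal Statement).** *For every system (1.1) without zeros on the unit circle, the minimax bandit regret against disturbance action controllers is $\tilde\Theta(\sqrt T)$ or $\tilde\Theta(T^{2/3})$, as follows. For two real zeros we write $\sigma=|1/\lambda_1+1/\lambda_2|$ and $\nu=1/|\lambda_1\lambda_2|$.*

| Zeros outside the unit circle | The regret is $\tilde\Theta(\sqrt T)$ |
|---|---|
| none or one | always |
| two real, same sign | iff $\sigma+\nu<1$ |
| two real, opposite signs | iff $\sigma=0$ or $\sigma^2+\nu+\nu^2<\sigma$ |
| a non-real pair with angles $\pm\varphi$ | iff $\varphi/\pi$ is rational and the modulus exceeds an explicit threshold |
| three or more | only in the root-of-unity configurations of Definition 2.1 |

No genericity is assumed, and the boundary cases are included. The upper bounds need neither smoothness nor strong convexity. To our knowledge, the best previous bounds for this cost class were $\Omega(\sqrt T)$ and $\tilde O(T^{2/3})$. One of the two is improved for every system covered by the theorem.

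Both rates occur on the double integrator used in the experiments of [9], where $x^{(1)}_{t+1}=x^{(1)}_t+x^{(2)}_t$ and $x^{(2)}_{t+1}=x^{(2)}_t+u_t$ before disturbances. The output $u-2x^{(2)}+x^{(1)}$ has a double zero at $2$ and regret $\tilde\Theta(T^{2/3})$. The output $u-4x^{(2)}+4x^{(1)}$ has a double zero at $3$ and regret $\tilde\Theta(\sqrt T)$.

**Techniques.** Exploration is cheap if the controller can pass from one policy to another while its output stays between their two outputs. We analyze this requirement by Fourier–Motzkin elimination of the most recent control. This gives a binary operation on polynomials, and each polynomial it produces carries a weight.

If the weights stay small, Helly's theorem on the line gives a causal change of policy in logarithmic time. If a weight becomes large, its derivation describes a random disturbance under which the learner's position between two policies is a martingale, up to penalties. A bounded martingale moves too little to explore. An algebraic argument determines exactly when each alternative occurs.

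**Paper outline.** Section 2 gives the setting and the formal theorem. Section 3 constructs the change of policy, and Section 4 applies it to control. Section 5 contains the algebraic classification and Section 6 the lower bound.

### 1.2 Related Work

**Bandit control.** Regret $\tilde O(T^{3/4})$ was obtained in [9] for smooth costs. The bounds of [5] are $\tilde O(T^{3/4})$ for Lipschitz costs and $\tilde O(T^{2/3})$ for smooth costs. Mini-batching [2] a $\sqrt T$ algorithm for bandit convex optimization [3, 4] gives $\tilde O(T^{2/3})$ without smoothness. The $\tilde O(\sqrt T)$ bounds of [5, 13, 14, 15] assume strongly convex and smooth costs.

**Switching costs.** Dekel, Ding, Koren and Peres [6] proved a $\tilde\Omega(T^{2/3})$ bound for bandits with switching costs, and we use their multi-scale random walk. Suggala et al. [13] prove such a bound for adaptive losses with memory, without tying it to a given system. Xu [16] relates full-information control to online learning with switching costs.

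**Bandit estimators.** Our loss estimator uses the one-dimensional kernel of Bubeck, Eldan and Lee [4], applied along a known direction as in Saha et al. [12]. Random update schedules of the kind we use appear in [5, 7], and coupled resampling from exponential weights appears in [8].

**Non-minimum phase systems.** Unstable zeros are a classical source of undershoot and of limits on tracking [10, 11]. Reducing the transient caused by a change of controller is known as bumpless transfer [17]. We are not aware of the thresholds above in that literature.

## 2 Preliminaries

**Setting.** The system (1.1) is known, with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, $d_u\le d_x$ and $x_1=w_0$. So is a matrix $K$ such that $A-BK$ has spectral radius below one. An oblivious adversary chooses disturbances with $\|w_t\|\le1$ and convex $1$-Lipschitz costs with $|c_t(0)|\le1$. In round $t=1,\dots,T$ the controller sees $x_t$, picks $u_t$, and sees the number $c_t(y_t)$.

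As in [9], states and controls are bounded. Whatever costs it observes, the controller must keep $\|x_t\|,\|u_t\|\le\Lambda$, where $\Lambda$ is any sufficiently large constant.

**Comparator class.** A disturbance action controller plays $u_t=-Kx_t+\sum_{i=1}^HM^{[i]}w_{t-i}$, where $w_t=0$ for $t<0$. We fix $R>0$, $0<\gamma<1$ and $1\le H=O(\log T)$, and let $\mathcal M=\{M:\|M^{[i]}\|\le R(1-\gamma)^i\}$. The minimax regret is
$$\mathcal R_T=\inf_{\text{controllers}}\ \sup_{w,c}\ \Big(\mathbb E\sum_{t=1}^Tc_t(y_t)-\min_{M\in\mathcal M}\sum_{t=1}^Tc_t(y_t^M)\Big).$$
Hidden constants may depend on the system and on $K,R,\gamma,\Lambda$.

**Zeros.** Let $\zeta$ be the delay operator. A polynomial $f=\sum_if_i\zeta^i$ acts on a sequence by $(fs)_t=\sum_if_is_{t-i}$. The transfer function from $\tilde u=u+Kx$ to $y$ is the row vector
$$G(\zeta)=D+\zeta(C-DK)\big(I-\zeta(A-BK)\big)^{-1}B .$$
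We assume that $G(\zeta)\ne0$ whenever $|\zeta|=1$. The *unstable zeros* are the numbers $\lambda_i$ with $|\lambda_i|>1$ and $G(1/\lambda_i)=0$, counted with multiplicity. Put
$$P(\zeta)=\prod_i(1-\lambda_i\zeta).$$
Write $P(\zeta)=Q(\zeta^k)$ with $k$ as large as possible, and take $Q=1$ if $P=1$. We call $P$ *primitive* if $k=1$.

**Definition 2.1.** $P$ is *tame* if one of the following holds.

1. $Q=1+\lambda\zeta+\dots+\lambda^r\zeta^r$ for some $r\ge0$ and real $\lambda$ with $\sum_{i=1}^r|\lambda|^{-i}<1$.
2. $Q=1+p\zeta+q\zeta^2$, and the coefficients of $1/Q=\sum_{n\ge0}g_n\zeta^n$ satisfy
$$1+|g_{n+1}|<|q||g_n|\qquad\text{whenever } g_n\neq0. \tag{2.1}$$

The first case includes every system with at most one unstable zero.

**Theorem 2.2.** *If $P$ is tame, then*
$$\Omega(\sqrt T)\le\mathcal R_T\le O(\sqrt{HT}\log^{3/2}T).$$
*Otherwise*
$$\Omega(T^{2/3}/\log T)\le\mathcal R_T\le O(\sqrt H\,T^{2/3}\log T).$$

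The table in Theorem 1.1 follows from the next lemma.

**Lemma 2.3.** *Let $1+p\zeta+q\zeta^2=(1-\lambda_1\zeta)(1-\lambda_2\zeta)$ with $|\lambda_i|>1$ and $p\ne0$. Put $\sigma=|p/q|$ and $\nu=1/|q|$.*

*(a) For real zeros of the same sign, (2.1) is equivalent to $\sigma+\nu<1$.*

*(b) For real zeros of opposite signs, (2.1) is equivalent to $\sigma^2+\nu+\nu^2<\sigma$.*

*(c) For non-real zeros $|\lambda|e^{\pm i\varphi}$, (2.1) fails if $\varphi/\pi$ is irrational. If $\varphi/\pi$ has reduced denominator $N_\varphi$, then (2.1) is equivalent to*
$$|\lambda|^{-m}|\sin\varphi|+|\sin(m+1)\varphi|<|\lambda||\sin m\varphi|\qquad\text{for }1\le m\le N_\varphi-2. \tag{2.2}$$

*In all cases, if (2.1) fails, then it fails at some $n$ with $g_0,\dots,g_{n+1}$ all nonzero.*

*Proof.* For real zeros we may flip both signs so that $\lambda_1+\lambda_2>0$. Then all $g_n$ are positive. With $h_n=\nu^ng_n$, condition (2.1) reads $\nu^{n+1}+h_{n+1}<h_n$.

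In case (a), $h_{n+1}=\sigma h_n-\nu h_{n-1}\le\sigma h_n$ and $h_n\ge\nu^n$. So the instance $n=0$, which is $\sigma+\nu<1$, implies all the others.

In case (b), $h_{n+1}=\sigma h_n+\nu h_{n-1}$, and the stated inequality is the instance $n=1$. It implies $\nu<\sigma<1$ and $\sigma+\nu<1$, which covers $n=0$. For $n\ge1$ we have $h_n\ge\sigma h_{n-1}$ and $h_n\ge\sigma^n$. Hence $\nu^{n+1}+h_{n+1}\le(\nu^2/\sigma+\sigma+\nu/\sigma)h_n<h_n$.

In case (c), $g_n=|\lambda|^n\sin((n+1)\varphi)/\sin\varphi$. So (2.1) is the inequality in (2.2) for all $m=n+1$ with $\sin m\varphi\ne0$. For irrational $\varphi/\pi$ it fails when $|\sin m\varphi|$ is small enough. For rational $\varphi/\pi$ it always holds at $m=N_\varphi-1$, and it holds at $m+N_\varphi$ if it holds at $m$. ∎

**A reduced game.** The entries of $G$ have a common denominator with no root in the closed unit disc. The greatest common divisor of their numerators is $\zeta^\Delta P$ times a polynomial with no root in that disc, for some delay $\Delta\ge0$. By Bézout's identity, $G=\zeta^\Delta PF$, where $F$ is a stable causal filter with a stable causal right inverse $F^+$.

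Put $s=F\tilde u$, and let $y^0$ be the output under $\tilde u=0$. Then $y_{t+\Delta}=y^0_{t+\Delta}+(Ps)_t$. Every admissible controller produces a bounded $s$, and every bounded $s$ is realized by $\tilde u=F^+s$. The policy $M$ produces a signal $v_t(M)$ that is linear in $M$ and known at time $t$. We scale $F$ so that $|v_t(M)|\le\frac12$ on $\mathcal M$.

With $\ell_t(y)=c_{t+\Delta}(y^0_{t+\Delta}+y)$, the problem becomes the following game. The learner sees $v_t(\cdot)$, picks $s_t$, and pays $\ell_t((Ps)_t)$, which it observes $\Delta$ rounds later. The comparator $M$ pays $\ell_t((Pv(M))_t)$.

Conversely, the adversary can realize any bounded scalar sequence $v$, up to a constant scale, as $v(M^\star)$ for a fixed $M^\star\in\mathcal M$. It takes $w_{t-1}$ to be a small multiple of $((F^+v)_t,0)$, and $M^{\star[1]}$ a small multiple of $[I\ \ 0]$, with the other blocks zero. The states up to time $t$ then reveal only $v_1,\dots,v_t$. Any convex $\ell_t$ with bounded Lipschitz constant and bounded $\ell_t(0)$ can likewise be realized up to a constant factor.

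For example, take $v\equiv1$ and $\ell_t(y)=\pm y$ with independent fair signs. The learner's expected cost is zero. Since $P(1)\ne0$, the better of $0$ and $M^\star$ has expected cost $-\Omega(\sqrt T)$. Thus $\mathcal R_T=\Omega(\sqrt T)$ for every system.

## 3 An Algorithm for Changing Policies

This section gives the building block of our controller. We write $[0,d]$ for the segment between $0$ and $d$, whatever the sign of $d$.

**Definition 3.1.** A *transfer* of length $N_0$ and error $\mathcal E$ is a causal odd map from sequences $v$ with $|v_t|\le1$ to sequences $s$ with $|s_t|\le1$, such that $s_t=0$ for $t<0$, $s_t=v_t$ for $t\ge N_0$, and
$$\sum_t\operatorname{dist}\big((Ps)_t,[0,(Pv)_t]\big)\le\mathcal E.$$

Switching abruptly is a transfer of length $0$ and error $O(1)$ for every $P$.

**Theorem 3.2.** *If $P$ is tame, then for every $0<\varepsilon\le\frac12$ there is a transfer of length $O(\log(1/\varepsilon))$ and error $O(\varepsilon)$.*

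### 3.1 Notation and basic results

For $\theta\ge0$, let $J_\theta(x)$ be the smallest closed interval that contains $x$ and meets $[-\theta,\theta]$. Thus $J_0(x)=[0,x]$, $J_\theta(x)=\{x\}$ if $|x|\le\theta$, and $\delta J_\theta(x)=J_{|\delta|\theta}(\delta x)$. Moreover,
$$J_\theta(x-x')\subseteq J_{\theta_1}(x)-J_{\theta_2}(x')\qquad\text{if }\theta\ge\theta_1+\theta_2, \tag{3.1}$$
because the right side is an interval that contains $x-x'$ and meets $[-\theta,\theta]$.

**Definition 3.3.** Let $r=\deg P\ge1$. A *certificate* consists of a number $\rho>1$, a countable family $\mathcal F$ of polynomials, and bounded weights $\omega:\mathcal F\to[0,\infty)$, such that:

1. The members of $\mathcal F$ have constant term $1$, degree at most $r$, and uniformly bounded coefficients.
2. $1,P\in\mathcal F$, with $\omega(1)=1$ and $\omega(P)=0$.
3. For distinct $f,f'\in\mathcal F$ we have $f-f'=\delta\zeta^jh$ with $h\in\mathcal F$, $j\geq 1$ and
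$$\omega(f)+\omega(f')\le|\delta|\rho^{-j}\omega(h). \tag{3.2}$$

> **Algorithm 1: Transfer**
>
> 1. Input: a certificate and $\varepsilon$. Put $\theta_t=\varepsilon\rho^t$, and treat $v_t$ and $s_t$ as zero for $t<0$.
> 2. For $t=0,1,\dots$, observe $v_t$ and output the $s_t$ of least absolute value such that
> $$(fs)_t\in J_{\omega(f)\theta_t}\big((fv)_t\big)\quad\text{for all }f\in\mathcal F. \tag{3.3}$$

### 3.2 Feasibility of the algorithm

**Lemma 3.4.** *Algorithm 1 is well defined. It is a transfer of length $\lceil\log_\rho(1/\varepsilon)\rceil$ and error $O(\varepsilon)$.*

*Proof.* Condition (3.3) is trivial for $t<0$. Suppose it holds before time $t$. Each $f$ confines $s_t$ to a compact interval $I_f$. The quantity $((f-f')s)_t$ does not involve $s_t$, so $I_f$ meets $I_{f'}$ exactly when
$$((f-f')s)_t\in J_{\omega(f)\theta_t}((fv)_t)-J_{\omega(f')\theta_t}((f'v)_t).$$
By (3.3) at time $t-j$,
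$$((f-f')s)_t=\delta(hs)_{t-j}\in J_{|\delta|\rho^{-j}\omega(h)\theta_t}\big(((f-f')v)_t\big).$$
Now (3.1) and (3.2) show that $I_f$ meets $I_{f'}$. Pairwise intersecting compact intervals have a common point, so $s_t$ exists.

The rule is causal and odd. The constraint for $f=1$ gives $|s_t|\le|v_t|$, and it gives $s_t=v_t$ once $\theta_t\ge1$. For $t\ge r$, replacing the earlier values of $v$ by zero does not affect $(Pv)_t$, so the constraint for $f=P$ gives zero error.

It remains to treat $0\le t<r$. Each $I_f$ contains a point of absolute value at most $\omega(f)\theta_t+\sum_{i\ge1}|f_i||s_{t-i}|$. Hence $|s_t|$ is at most the supremum of this expression over $f$. By induction $|s_t|=O(\varepsilon)$ for $t<r$, so these rounds contribute error $O(\varepsilon)$. ∎

### 3.3 Proof of Theorem 3.2

If $P=1$, the abrupt switch has no error. If $P=Q(\zeta^k)$, we run a transfer for $Q$ on each residue class modulo $k$. So it suffices to find a certificate for each primitive tame $P$.

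*The geometric case.* Let $E_n=\sum_{i\le n}\lambda^i\zeta^i$ and $\mathcal F=\{E_0,\dots,E_r\}$. Let $\mu>0$ solve $\mu+\dots+\mu^r=1$. By tameness, $\rho=\mu|\lambda|>1$. Give $E_n$ the weight $\omega_n=\sum_{i=1}^{r-n}\mu^i\le1$. For $n>m$ we have $E_n-E_m=(\lambda\zeta)^{m+1}E_{n-m-1}$, and
$$\mu^{m+1}(\omega_m+\omega_n)\le\mu^{m+1}+\mu^{m+2}+\dots+\mu^{r-n+m+1}\le\omega_{n-m-1}.$$
This is (3.2).

*The quadratic case.* By Lemma 2.3, condition (2.1) reduces to finitely many strict inequalities. It therefore survives when both zeros are divided by some $\rho>1$ close to $1$. This gives
$$\rho^{n+2}+\rho|g_{n+1}|<|q||g_n|\qquad\text{whenever }g_n\ne0. \tag{3.4}$$
Put $g_{-1}=0$. For all $n\ge0$ such that $g_0,\dots,g_n$ are nonzero, define
$$a_n=-q\,g_{n-1}/g_n,\qquad \omega_n=\rho^n/|g_n|.$$
Let $\mathcal F$ consist of $P$ and the polynomials $1+a_n\zeta$, with weights $\omega_n$. The index $n=0$ gives the polynomial $1$. From $g_{n+1}=-pg_n-qg_{n-1}$ we get
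$$P-(1+a_n\zeta)=-\frac{g_{n+1}}{g_n}\,\zeta\,(1+a_{n+1}\zeta)\qquad\text{if }g_{n+1}\ne0, \tag{3.5}$$
and then (3.2) holds with equality. If $g_{n+1}=0$, the difference is $q\zeta^2$, and (3.2) follows from (3.4).

For two linear members, (3.2) requires $\rho(\omega_m+\omega_n)\le|a_m-a_n|$ for $m<n$. For $m=0$ this is (3.4) at $n-1$. In particular, $|a_n|\ge\rho$ for $n\ge1$. The general case follows by induction on $m$, using
$$a_{m+1}-a_{n+1}=\frac{a_{m+1}a_{n+1}}{q}(a_m-a_n),\qquad \omega_{n+1}=\rho\,\omega_n\Big|\frac{a_{n+1}}q\Big|.$$
Indeed, passing from $(m,n)$ to $(m+1,n+1)$ multiplies $|a_m-a_n|$ by $|a_{m+1}a_{n+1}/q|$, and multiplies each weight by at most that factor.

Finally, $|p-a_n|=|g_{n+1}/g_n|<|q|$, and $\omega_n\le|a_n|$ for $n\ge1$. So the coefficients and weights are bounded. ∎

## 4 Application to Online Control

**Theorem 4.1.** *Suppose $P$ has a transfer of length $N_0$ and error $\mathcal E$, and let $r=\deg P$. For $N_0+\Delta+r<N\le T$, Algorithm 2 has regret*
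$$O\big(\sqrt{NHT}\,\log T+\mathcal ET/N\big).$$

Both upper bounds of Theorem 2.2 follow. For tame $P$, use Theorem 3.2 with $\varepsilon=1/T$ and $N=O(\log T)$. For any $P$, use the abrupt switch and $N=\lceil T^{1/3}\rceil$.

### 4.1 Properties of the loss estimator

Let $L_t(M)=\ell_t((Pv(M))_t)$. After a fixed affine rescaling of the costs, $L_t\in[0,1]$ on $\mathcal M$. Let $\mathcal N$ be a $1/T$-net of $\mathcal M$ in the norm $\sum_i\|M^{[i]}\|$, with $\log|\mathcal N|=O(H\log T)$.

For a fully supported distribution $\pi$ on $\mathcal N$ with mean $\bar\pi$, let $\mathsf K\pi$ be the law of
$$X=\bar\pi+U(Z-\bar\pi),\qquad Z\sim\pi,\quad U\sim\mathrm{Unif}[0,1]\ \text{ independent}. \tag{4.1}$$
For a round $t$, let $Y=(Pv(X-\bar\pi))_t$, rounded to zero if its absolute value is at most $1/T$. Let $\psi(\cdot|M)$ be the density of $Y$ given $Z=M$, with respect to Lebesgue measure plus a unit atom at zero. Following [4, 12], define
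$$\hat L(M)=L_t(X)\,\frac{\psi(Y|M)}{\sum_{M'}\pi(M')\psi(Y|M')}.$$

**Lemma 4.2.** *We have $\hat L\ge0$, $\langle\pi,\hat L\rangle\le1$ and $\mathbb E\langle\pi,\hat L^2\rangle=O(\log T)$. For all $M\in\mathcal N$,*
$$\mathbb E\big[\langle\pi,\hat L\rangle-\hat L(M)\big]\ge\tfrac12\big(\mathbb EL_t(X)-L_t(M)\big)-O(1/T).$$

*Proof.* By definition $\langle\pi,\hat L\rangle=L_t(X)$. The second moment is at most $\int\max_M\psi(y|M)$. This is $O(\log T)$, because $\psi(0|M)\le1$, and elsewhere $\psi(y|M)\le1/|y|$ with support in $1/T<|y|\le O(1)$.

The rounded value $Y$ determines $L_t(X)$ up to $O(1/T)$. Hence
$$\mathbb E\hat L(M)=\mathbb EL_t\big(\bar\pi+U(M-\bar\pi)\big)+O(1/T)\le\tfrac12L_t(\bar\pi)+\tfrac12L_t(M)+O(1/T).$$
Jensen's inequality gives $L_t(\bar\pi)\le\mathbb EL_t(X)$, which completes the proof. ∎

### 4.2 The algorithm and regret guarantee

> **Algorithm 2: Bandit control with transfers**
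>
> 1. Set $\eta=\sqrt{NH/T}$, let $\pi$ be uniform on $\mathcal N$, and draw $X\sim\mathsf K\pi$.
> 2. Divide time into epochs of length $N$. Draw fair bits $b_1,b_2,\dots$, and call epoch $j$ a *probe* if $(b_j,b_{j+1})=(1,0)$. Two probes are never adjacent.
> 3. In an epoch that does not follow a probe, play $s_t=v_t(X)$. If it is a probe, form $\hat L$ from one uniformly random round of the epoch.
> 4. In an epoch that follows a probe:
>    - Draw fresh $Z',U'$ and form $X'\sim\mathsf K\pi$ by (4.1). Play $v(X)$ plus the transfer applied to $v(X'-X)$, starting from the first round of the epoch.
>    - When the feedback has arrived, set $\pi^+\propto\pi e^{-\eta\hat L}$. Draw $Z^+\sim\pi^+$ maximally coupled with $Z'$, and form $X^+$ from $\pi^+,Z^+,U'$ by (4.1).
>    - In the last $r$ rounds play $v_t(X^+)$ instead. Then set $(\pi,X)\leftarrow(\pi^+,X^+)$.

*Proof of Theorem 4.1.* The signal $s$ is bounded, so the controller is admissible. Let $\pi_j,X_j$ be the values at the start of epoch $j$. The distribution $\pi_j$ depends only on probes in epochs up to $j-2$, so it is independent of $(b_j,b_{j+1})$. By induction, conditionally on those probes and on all the bits, $X_j\sim\mathsf K\pi_j$. In an epoch that does not follow a probe, the cost of round $t$ is exactly $L_t(X_j)$.

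Now consider an epoch that follows a probe, and first ignore the final switch to $X^+$. Up to a total error $O(\mathcal E)$, convexity bounds the cost of round $t$ by
$$(1-\tau_t)L_t(X_j)+\tau_tL_t(X').$$
Here $\tau_t\in[0,1]$ locates the point nearest to the actual output on the segment between the outputs of $X_j$ and $X'$. We take $\tau_t=\frac12$ if that segment is a point. The transfer is odd, so $\tau_t$ is unchanged when $X_j$ and $X'$ are exchanged. These two points are conditionally i.i.d., and therefore
$$\mathbb E\big[\tau_t\big(L_t(X')-L_t(X_j)\big)\big]=0.$$

For the final switch, $\pi^+\ge\pi(1-\eta\hat L)$ shows that $\pi^+$ and $\pi$ are at total variation distance at most $\eta$. Hence $\mathbb E\|X^+-X'\|=O(\eta)$, and the switch costs $O(\eta)$ in expectation. Writing $\bar L_j$ for the average of $L_t$ over epoch $j$, the regret against $M\in\mathcal N$ is at most
$$N\sum_j\mathbb E\big[\bar L_j(X_j)-\bar L_j(M)\big]+O\big((\mathcal E+\eta)T/N+N\big). \tag{4.2}$$

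At a probe, $\pi_j$ incorporates all earlier estimates. The standard bound for exponential weights with nonnegative losses gives
$$\sum_{\text{probes }j}\big(\langle\pi_j,\hat L_j\rangle-\hat L_j(M)\big)\le\frac{\log|\mathcal N|}\eta+\frac\eta2\sum_{\text{probes }j}\langle\pi_j,\hat L_j^2\rangle.$$
Each epoch is a probe with probability $\frac14$, independently of $\pi_j$. By Lemma 4.2, the first term of (4.2) is $O\big((NH/\eta+\eta T)\log T\big)$. Substituting $\eta$ proves the theorem, since passing from $\mathcal N$ to $\mathcal M$ costs $O(1)$. ∎

## 5 The Structure of Systems That Are Not Tame

We now run the elimination of Section 3 with $\rho=1$ and look for an obstruction. Throughout this section $P$ is primitive, with degree $r\ge2$.

**Definition 5.1.** The pairs $(1,1)$ and $(P,0)$ are *derivable*. Suppose $(f,\omega)$ and $(f',\omega')$ are derivable, $f\ne f'$, and $\deg(f-f')=\max(\deg f,\deg f')$. Write $f-f'=\delta\zeta^jh$ with $h(0)=1$. Then
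$$\Big(h,\ \frac{\omega+\omega'}{|\delta|}\Big)$$
is derivable, and we write $h=f*f'$. A *witness* is a derivable pair $(1+a\zeta,\omega)$ with $0<|a|\le1+\omega$.

Let $\mathcal T$ be the set of derivable polynomials. Every member other than $P$ has degree below $r$ and positive weight. For $f\neq1$, the polynomial $f*1$ has one term fewer than $f$.

**Theorem 5.2.** *If $P$ is not tame, then it has a witness.*

The proof uses three lemmas.

**Lemma 5.3.** *$\mathcal T$ contains $1+a\zeta$ for some $a\ne0$.*

*Proof.* Applying $*1$ repeatedly to $P$ produces a binomial. Let $1+a\zeta^k$ be a binomial in $\mathcal T$ of least degree. Combining it with a binomial of degree $i>k$ gives one of degree $i-k$. So every binomial in $\mathcal T$ has degree divisible by $k$.

Suppose some $f\in\mathcal T$ is not a polynomial in $\zeta^k$. Choose $f$ with the fewest terms, and subject to that with the smallest first positive exponent $i$. Since $f*1$ has fewer terms, $f=1+\zeta^ih(\zeta^k)$, where $k\nmid i$ and $h$ is not constant. The polynomial $f'=f*(1+a\zeta^k)$ has as many terms as $f$.

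If $i>k$, then $f'$ is a counterexample with first positive exponent $i-k$. If $i<k$, then $f'$ is proportional to $h(\zeta^k)-a\zeta^{k-i}$, and $f'*1$ is a counterexample with fewer terms. Both contradict the choice of $f$. So $P$ is a polynomial in $\zeta^k$, and $k=1$. ∎

Let $S=\{a:1+a\zeta\in\mathcal T\}$. It contains $0$ and some $a_*\ne0$. For $f\in\mathcal T$ of degree $n\ge2$ and $a\in S\setminus\{f_1\}$,
$$f*(1+a\zeta)=1+\frac{f_2\zeta+\dots+f_n\zeta^{n-1}}{f_1-a}. \tag{5.1}$$
So $\mathcal T$ contains polynomials of every degree up to $r$. When $r\ge3$ we fix a cubic $b=1+b_1\zeta+b_2\zeta^2+b_3\zeta^3\in\mathcal T$.

**Lemma 5.4.** *If $r\ge3$ and there is no witness, then $S$ is finite.*

*Proof.* Every derivable pair $(1,\omega)$ has $\omega\le1$. Otherwise, substituting its derivation for each use of $(1,1)$ would multiply any derived weight by $\omega$. Repeating this would turn $1+a_*\zeta$ into a witness.

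If $(f,\omega)$ is derivable and $\deg f=n\geq 1$, then repeated use of $*1$ derives the polynomial $1$ with weight $(\omega+\sum_{i<n}|f_i|)/|f_n|$. So the leading coefficient of every member of $\mathcal T$ is its largest in absolute value. Applied to $P*f$, this gives $|P_i-f_i|\le|P_r|$ for all $f\ne P$. Thus the coefficients of all members of $\mathcal T$ are uniformly bounded.

For all but at most two $a\in S$, two applications of (5.1) give
$$\big(b*(1+a\zeta)\big)*(1+a_*\zeta)=1+a'\zeta,\qquad a'=\frac{b_3}{b_2-a_*(b_1-a)}.$$
The map $a\mapsto a'$ is injective. The last step uses a fixed positive weight for $1+a_*\zeta$ and a bounded $\delta$. So all the polynomials $1+a'\zeta$ are derivable with weight at least some $\omega_*>0$.

Two of them, with coefficients $a'\ne a''$, derive the polynomial $1$ with weight at least $2\omega_*/|a'-a''|$. Hence $|a'-a''|\ge2\omega_*$. A bounded separated set is finite. ∎

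**Lemma 5.5.** *If $r\ge3$ and $S$ is finite, then $P=1+\lambda\zeta+\dots+\lambda^r\zeta^r$ for some real $\lambda$.*

*Proof.* For a quadratic $f\in\mathcal T$, let $\phi_f(a)=f_2/(f_1-a)$. By (5.1), this injective map sends the finite set $S\cup\{\infty\}$ into itself, so it is a permutation. In particular $f_1\in S$.

For two quadratics, $\phi_{f'}^{-1}\circ\phi_f$ is an affine permutation of $S$ with slope $f'_2/f_2$. Hence $|f'_2|=|f_2|$. Applying this to the quadratics $b*(1+a\zeta)$ shows that all points of $S\setminus\{b_1\}$ are equidistant from $b_1$. There are therefore one or two such points.

*Case 1: two points.* Then $|S|\le3$, and $\mathcal T$ contains two quadratics $1\pm(f_1\zeta+f_2\zeta^2)$.

We first note that if $S=\{0,\pm a_*\}$, then every quadratic $h\in\mathcal T$ has $h_1=0$. Otherwise $\phi_h$ would send $0$ and $-h_1$ to $h_2/h_1$ and $h_2/(2h_1)$, which are nonzero and differ in absolute value.

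Since $\pm f_1\in S$, this observation forces $f_1=0$. Both maps $a\mapsto\pm f_2/a$ then permute $S\setminus\{0\}$. So $S=\{0,\pm a_*\}$, and every quadratic in $\mathcal T$ is $1\pm(a_*\zeta)^2$.

We claim that every $h\in\mathcal T$ of degree $n\ge3$ is $1\pm(a_*\zeta)^n$. By induction and (5.1), $h_2=\dots=h_{n-1}=0$, and $|h_n|=|a_*|^{n-1}|h_1-a|$ for all $a\in S\setminus\{h_1\}$. This forces $h_1=0$ and proves the claim. So $P$ is a binomial, which contradicts primitivity.

*Case 2: one point.* Then $S=\{0,a_*\}$. The operation $*$ commutes with rescaling $\zeta$, so we may take $a_*=1$. The only quadratics whose map permutes $\{0,1,\infty\}$ are $1-\zeta^2$ and $1+\zeta+\zeta^2$. They cannot both lie in $\mathcal T$, since combining them gives $1+2\zeta$. According to which one does, put
$$E_n=1-(-\zeta)^n\qquad\text{or}\qquad E_n=1+\zeta+\dots+\zeta^n.$$

We show by induction that $E_n$ is the only member of degree $n$. Let $f\in\mathcal T$ have degree $n\ge3$. By (5.1), $f=1+a\zeta+(f_1-a)\zeta E_{n-1}$ for each $a\in\{0,1\}\setminus\{f_1\}$. Comparing leading coefficients shows that there is only one such $a$. Thus $f$ is $1+\zeta E_{n-1}$ or $1+\zeta-\zeta E_{n-1}$, and one of these is $E_n$.

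For the other candidate, $f*E_2$ equals $1+\zeta\pm\zeta^{n-1}$ in the first family and $1+2\zeta+\zeta^2+\dots+\zeta^{n-1}$ in the second. Neither is $E_{n-1}$, so $f=E_n$.

Hence $P=E_r$ after the rescaling, and primitivity excludes the first family. ∎

*Proof of Theorem 5.2.* Let $r=2$. By (3.5), the pair $(1+a_n\zeta,1/|g_n|)$ is derivable whenever $g_0,\dots,g_n$ are nonzero. By Lemma 2.3, condition (2.1) fails at some $n$ with $g_0,\dots,g_{n+1}$ nonzero. This failure says that the pair with index $n+1$ is a witness.

Let $r\ge3$, and suppose there is no witness. By Lemmas 5.4 and 5.5, $P=\sum_{i\le r}\lambda^i\zeta^i$. Repeated use of $*1$ derives $(1+\lambda\zeta,\sum_{i=1}^{r-1}|\lambda|^{-i})$. Since this is not a witness, $\sum_{i=1}^r|\lambda|^{-i}<1$, so $P$ is tame. ∎

## 6 The Lower Bound

**Theorem 6.1.** *If $P$ is not tame, then $\mathcal R_T=\Omega(T^{2/3}/\log T)$.*

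If $P=Q(\zeta^k)$, the adversary can set $v_t=0$ and $\ell_t=0$ outside one residue class modulo $k$. On that class the game is the one for $Q$. So we assume that $P$ is primitive. It has degree $r\ge2$, and it has a witness by Theorem 5.2.

We use two comparators, with signals $0$ and $v$. Put
$$d=Pv,\qquad e_t=\operatorname{dist}\big((Ps)_t,[0,d_t]\big),\qquad V=\sum_te_t.$$
The costs will charge the learner $V$.

The adversary builds $v$ from coins attached to time steps. The coin of time $t$ may affect $\ell_t,\ell_{t+1},\dots$ and $v_{t+1},v_{t+2},\dots$, so it is unknown to the learner when $s_t$ is chosen. The coins do not depend on the learner and can be drawn in advance. The adversary is therefore oblivious.

### 6.1 Two moves of the adversary

**Lemma 6.2.** *Fix a derivation of $(h,\omega)$ with $\omega>0$, and suppose $(hv)_t=\xi\omega\ne0$. The adversary can extend $v$ up to a random time $\tau\in[t,t+O(1)]$ with $|v_\tau|=|\xi|$. The new values are $O(\max_{0\le i\le\deg h}|v_{t-i}|)$. For every learner, conditionally on the past,*
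$$\Big|\,\mathbb E\frac{s_\tau}{v_\tau}-\frac{(hs)_t}{(hv)_t}\Big|\le O(1/|\xi|)\ \mathbb E\sum_{t<t'\le\tau}e_{t'}.$$

*Proof.* We use induction on the derivation. For the initial pair $(1,1)$, take $\tau=t$.

Otherwise $h$ comes from $(f,\omega_1)$ and $(f',\omega_2)$, with $f-f'=\delta\zeta^jh$ and $|\delta|\omega=\omega_1+\omega_2$. Let $\xi'=\xi\operatorname{sgn}\delta$. Set $v_{t+1}=\dots=v_{t+j-1}=0$, and choose $v_{t+j}$ so that $(fv)_{t+j}=\xi'\omega_1$. Then automatically $(f'v)_{t+j}=-\xi'\omega_2$. By the degree condition in Definition 5.1, no value before time $t-\deg h$ is involved. Moreover,
$$\frac{(hs)_t}{(hv)_t}=\frac{(fs)_{t+j}-(f's)_{t+j}}{\xi'(\omega_1+\omega_2)}. \tag{6.1}$$

Using the coin of time $t+j$, continue with $f$ with probability $\omega_1/(\omega_1+\omega_2)$, and with $f'$ otherwise. If both weights are positive, (6.1) is exactly the expected value of the chosen ratio, $(fs)_{t+j}/(fv)_{t+j}$ or $(f's)_{t+j}/(f'v)_{t+j}$.

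If one weight is zero, its polynomial is $P$ and $d_{t+j}=0$. The corresponding term in the numerator of (6.1) then has absolute value $e_{t+j}$, and the remaining term gives the chosen ratio. In both cases the induction hypothesis finishes the proof. ∎

**The shrinking move.** Let $(1+a\zeta,\omega)$ be a witness. Combining it with $(1,1)$ derives $(1,\kappa)$, where $\kappa=(1+\omega)/|a|\ge1$. Apply Lemma 6.2 to this derivation at a time $t$ with $v_t\ne0$. The move ends with $|v_\tau|=|v_t|/\kappa$. With probability $\beta=1/(1+\omega)$ it lasts a single step, and then $v_{t+1}=-\operatorname{sgn}(a)\,v_t/\kappa$.

For example, take $P=(1-2\zeta)^2$ and $v_0=1$. The adversary plays $v_1=\frac45$ and stops with probability $\frac45$. Otherwise it plays $v_2=-\frac45$, which makes $d_2=0$. To avoid a penalty the learner must then play $s_2=4s_1-4s_0$. This gives $s_0=\frac45\frac{s_1}{v_1}+\frac15\frac{s_2}{v_2}$, whatever $s_1$ was.

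**The growing move.** Solving the recurrence of $P$ backwards gives, for each $l\ge r$, an identity valid for all sequences:
$$s_t=\sum_{i=0}^{r-1}\alpha_is_{t+l+i}+\sum_{i=r}^{l+r-1}\alpha'_i(Ps)_{t+i}. \tag{6.2}$$
The backward recurrence is invertible and has characteristic roots $1/\lambda_i$. So we can fix $l$ such that $\kappa'=\sum_i|\alpha_i|\in(0,1)$.

The adversary follows the solution of $(Pv)_{t+i}=0$, $i\ge r$, with $v_{t+l+i}=v_t\operatorname{sgn}(\alpha_i)/\kappa'$ for $0\le i<r$. By (6.2), this solution has the correct value at $t$. It stops at time $t+l+i$ with probability $|\alpha_i|/\kappa'$, deciding at each of these times by that time's coin. The move ends with $|v_\tau|=|v_t|/\kappa'$.

Apply (6.2) to the learner's responses along the longest possible path. The coefficients $\alpha'_i$ vanish beyond the end of this path, since $P(0)=1$. Thus $\mathbb E[s_\tau/v_\tau]-s_t/v_t$ is $O(1/|v_t|)$ times the sum of the penalties $e_{t'}$ along that path. The path has constant probability, so the estimate of Lemma 6.2 holds for this move too.

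### 6.2 The learner cannot move much

Start with $v_1=1$. A *block* consists of $r$ shrinking moves, followed by as many growing moves as are needed to restore $|v|\ge1$. Each block has a deterministic number of moves and bounded length. We play $n=\Theta(T)$ blocks within the horizon, and then set $v_t=0$.

Let $1=t_0<t_1<\cdots$ be the endpoints of the moves. The sequence $v$ is bounded, and $|v_{t_j}|\ge\kappa^{-r}$. So the ratios $m_j=s_{t_j}/v_{t_j}$ are bounded.

**Lemma 6.3.** *For any deterministic indices $j_0<j_1<\cdots$,*
$$\sum_l\mathbb E(m_{j_{l+1}}-m_{j_l})^2=O(1+\mathbb EV).$$

*Proof.* Let $V_j$ be the sum of $e_t$ over $t_j<t\le t_{j+1}$. Let $\mathbb E_j$ condition on all randomness except the coins of the moves after the $j$-th. Section 6.1 gives $|\mathbb E_jm_{j+1}-m_j|=O(\mathbb E_jV_j)$. Hence, for $j<j'$,
$$\mathbb E(m_{j'}-m_j)^2=\mathbb Em_{j'}^2-\mathbb Em_j^2-2\,\mathbb E[m_j(m_{j'}-m_j)]\le\mathbb Em_{j'}^2-\mathbb Em_j^2+O\Big(\sum_{j\le i<j'}\mathbb EV_i\Big).$$
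Summing over consecutive indices, the squared terms telescope. ∎

Let $j(i)$ be the index of the endpoint reached after the shrinking moves of block $i$, and put $\tau_i=t_{j(i)}$. Call the block *active* if each of these $r$ moves lasts one step. This has probability $\beta^r$.

In an active block, $d_{\tau_i}=v_{\tau_i}P(-\kappa\operatorname{sgn}a)$. All roots of $P$ lie in the open unit disc and $\kappa\ge1$, so $|d_{\tau_i}|=\Omega(1)$. With $\Pi$ the projection onto $[0,1]$, define $z_0=0$ and
$$z_i=\begin{cases}\Pi\big((Ps)_{\tau_i}/d_{\tau_i}\big)&\text{if block $i$ is active,}\\ m_{j(i)}&\text{otherwise.}\end{cases}$$

In an active block the times $\tau_i-r,\dots,\tau_i$ are all endpoints. Therefore
$$\frac{(Ps)_{\tau_i}}{d_{\tau_i}}-m_{j(i)}=\sum_{l=1}^r\frac{P_l\,v_{\tau_i-l}}{d_{\tau_i}}\big(m_{j(i)-l}-m_{j(i)}\big).$$
The projection changes this ratio by $O(e_{\tau_i})$, and $e_t$ is bounded. So Lemma 6.3 gives
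$$\sum_i\mathbb E(z_i-m_{j(i)})^2=O(1+\mathbb EV). \tag{6.3}$$

Let $i^-$ be $i$ minus the largest power of two dividing $i$. For each power of two, the corresponding intervals $(i^-,i]$ are disjoint. Each index, including $0$, occurs in $O(\log T)$ pairs $(i^-,i)$. Applying Lemma 6.3 to each power of two and using (6.3), we obtain
$$\sum_{i=1}^n\mathbb E(z_i-z_{i^-})^2=O\big((1+\mathbb EV)\log T\big). \tag{6.4}$$

### 6.3 Proof of Theorem 6.1

We use the multi-scale random walk of [6]. Let $W_0=0$ and $W_i=W_{i^-}+\xi_i$, where the $\xi_i$ are independent centered Gaussians with standard deviation $1/(10\log T)$. Each $W_i$ is a sum of at most $1+\log_2T$ of them. So $\max_i|W_i|\le1$ except with probability $O(1/T)$.

For a sign $\chi\in\{\pm1\}$ and a small $\varepsilon>0$, let $\ell_t(y)=\operatorname{dist}(y,[0,d_t])$, except that in an active block
$$\ell_{\tau_i}(y)=\operatorname{dist}(y,[0,d_{\tau_i}])+W_i+\chi\varepsilon\,\Pi(y/d_{\tau_i}).$$
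The three slopes of this function are $-1$, $\chi\varepsilon/d_{\tau_i}$ and $1$. It is therefore convex and $1$-Lipschitz once $\varepsilon\le|d_{\tau_i}|$.

Let $n_a$ be the number of active blocks, and put $Z=\sum_{i\text{ active}}z_i\in[0,n_a]$. Neither comparator pays the distance term. The regret against $0$ when $\chi=1$ is $V+\varepsilon Z$. The regret against $v$ when $\chi=-1$ is $V+\varepsilon(n_a-Z)$. Both are always $O(T)$, so the event $\max_i|W_i|>1$ contributes $O(1)$ to their expectations. If a controller guarantees regret at most $\mathcal R\ge1$, it follows that
$$\mathbb E_+[V+\varepsilon Z]=O(\mathcal R),\qquad\mathbb E_-[\varepsilon(n_a-Z)]=O(\mathcal R). \tag{6.5}$$

Define $O_i=W_i+\chi\varepsilon z_i$ for all $i$, whether or not the block is active. Fix the adversary's coins and the learner's internal randomness, whose laws do not depend on $\chi$. Then $z_i$ is a function of $O_1,\dots,O_{i-1}$, and
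$$O_i=O_{i^-}+\xi_i+\chi\varepsilon(z_i-z_{i^-}).$$
Consider the joint laws of this randomness and $(O_i)_i$ under the two signs. By the chain rule, (6.4) and (6.5), their relative entropy is
$$200\,\varepsilon^2\log^2T\,\sum_i\mathbb E_+(z_i-z_{i^-})^2=O(\varepsilon^2\,\mathcal R\log^3T).$$

Take $\varepsilon$ to be a sufficiently small constant times $(\mathcal R\log^3T)^{-1/2}$. By Pinsker's inequality, the total variation distance is then at most $\beta^r/2$. Since $Z\in[0,n]$ and $\mathbb En_a=n\beta^r$,
$$\mathbb E_+Z+\mathbb E_-[n_a-Z]\ge n\beta^r/2.$$
Together with (6.5), this gives $\mathcal R=\Omega(\varepsilon T)$, that is, $\mathcal R^{3/2}=\Omega(T/\log^{3/2}T)$. This proves Theorem 6.1 and completes the proof of Theorem 2.2. ∎

## 7 Conclusions and Open Questions

For a scalar output, memory raises the exponent of bandit regret exactly when the unstable zeros are not tame, and no exponent between $1/2$ and $2/3$ occurs. The dependence on the system can be very irregular. The zeros $2e^{\pm2\pi i/3}$ give regret $\tilde\Theta(\sqrt T)$, while arbitrarily small changes of their angle give $\tilde\Theta(T^{2/3})$.

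Our constants depend on the system, and bounds that are uniform near the phase boundary remain open. Algorithm 2 maintains $T^{O(H)}$ weights, so we do not claim that it is efficient. The lower bound uses non-smooth costs, and the classification may differ under the smoothness assumption of [9]. We have also not treated zeros on the unit circle or unknown dynamics.
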